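# On the Approximability of Weakly Submodular Subset Selection under Every Subadditive Cost Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the maximization of a monotone $\gamma$-weakly submodular function (in the sense of Das and Kempe) under a known monotone subadditive cost. For each such cost, one number governs the guarantee obtainable from value queries. It is the largest rate $\lambda\le 1$ at which every mixture of sets of cost at most $B$ can be rounded independently within a budget $B'\ge B$. We give an algorithm that spends $O(B')$ and finds $\gamma\lambda/8$ of the optimum for budget $B$. We then prove that, for every cost with $\lambda<1$ and every $\gamma<1$, no algorithm with polynomially many queries improves on this by more than a factor $O(\frac{\log n}{1-\gamma})$, up to polylogarithmic changes in the two budgets. For routing costs and fixed $\gamma<1$, spending $b$ times the budget gives a best worst-case ratio of $\tilde\Theta(\min\{1,b^2/n\})$ in general metrics and $\tilde\Theta(\min\{1,b^3/n\})$ in the plane.

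## 1 Introduction

Sparse regression and dictionary selection ask for a subset that maximizes a monotone objective which is only weakly submodular, as measured by the ratio $\gamma$ of Das and Kempe [2011]. How well this can be done has been studied one type of constraint at a time.

**With cardinality constraints:** The greedy algorithm has ratio $1-e^{-\gamma}$ [Das and Kempe, 2011], and polynomially many queries cannot do better [Harshaw *et al.*, 2019].

**With matroid constraints:** A randomized greedy algorithm has ratio $(1+1/\gamma)^{-2}$ [Chen *et al.*, 2018], which has since been improved [Fu *et al.*, 2026]. The standard greedy algorithm has no constant ratio [Ward and Feldman, 2026].

**With general cost constraints:** Zhang and Vorobeychik [2016] treated submodular objectives under monotone costs such as the length of a route. Qian *et al.* [2017] allowed non-submodular objectives and proved the ratio $\frac{\alpha_f}{2}(1-e^{-\alpha_f})$ for both the generalized greedy algorithm and POMC. Their parameter $\alpha_f$ is more restrictive than $\gamma$, and can be zero in regression. Their guarantee also refers to the optimum for a reduced budget. When the cost has curvature 1, the budget is divided by at least the size of the largest feasible set. It was not known which costs require such a reduction.

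**Lower bounds for general constraints:** Known oracle bounds construct particular constraints and hide them from the algorithm [Svitkina and Fleischer, 2011; Iyer and Bilmes, 2013; Bruggmann and Zenklusen, 2019], or apply to enlarged copies of a symmetric instance [Vondrák, 2013]. To our knowledge, none determines the difficulty of an arbitrary given cost.

This paper determines it, up to polylogarithmic factors, for **every monotone subadditive cost** and every fixed $\gamma<1$. Take a mixture of sets of cost at most $B$, scale it by $\lambda$, and select the elements independently. The *rounding threshold* is the largest $\lambda\le1$ for which, whatever the mixture, the result costs at most $B'$ with probability at least $1/2$.

• First, we give an algorithm whose ratio is $\gamma/8$ times the threshold, with spending at most $B+B'$ (**Theorem 1**). It uses polynomially many queries. Up to constant factors, it runs in polynomial time whenever the cost and the linear version of the problem have constant-factor approximations.

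• Our main result is a matching lower bound for each individual cost whose threshold is below 1 (**Theorem 2**). The gap is a factor $O(\frac{\log n}{1-\gamma})$ in value and polylogarithmic factors in the budgets. The bound holds for algorithms that know the cost completely and have unlimited computation.

• For routing costs and fixed $\gamma<1$, we obtain the worst-case trade-off between value and spending up to polylogarithmic factors (**Corollary 1**). A constant ratio requires $\tilde\Theta(n^{1/2})$ times the budget in general metrics, and $\tilde\Theta(n^{1/3})$ times in the plane.

• For every monotone cost, we reduce the problem to the submodular case with a loss governed by $(1-\gamma)n$ (**Theorem 3**). For routing, this loss is optimal up to polylogarithmic factors (**Corollary 2**).

## 2 Preliminaries

**The General Problem.** Let $V$ be a set of $n\ge2$ elements. All set functions are monotone and vanish on $\emptyset$. We write $v$ for $\{v\}$ and $f(v\mid X)$ for $f(X\cup v)-f(X)$. For a vector $y\ge0$, let $y(X)=\sum_{v\in X}y_v$ and $|y|=y(V)$. The indicator vector of $X$ is $\mathbf 1_X$.

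**Definition 1** (Weak Submodularity [Das and Kempe, 2011])**.** *A function $f$ is $\gamma$-weakly submodular, for $\gamma\in(0,1]$, if for all $X\subseteq Y\subseteq V$,*

$$\gamma\,\big(f(Y)-f(X)\big)\le\sum\nolimits_{v\in Y\setminus X}f(v\mid X).\tag{1}$$

The case $\gamma=1$ is submodularity. The parameter $\alpha_f$ of Qian *et al.* [2017] requires $f(v\mid X)\ge\alpha_f f(v\mid Y)$ for all $X\subseteq Y$ and $v\notin Y$. This implies Eq. (1) with $\gamma=\alpha_f$.

**Definition 2** (The General Problem)**.** *A cost $c$ is known and is subadditive, i.e., $c(X\cup Y)\le c(X)+c(Y)$. A $\gamma$-weakly submodular objective $f$ is available through value queries. The goal is to compete with*

$$\mathrm{OPT}(B)=\max\{f(X)\mid c(X)\le B\},$$

*possibly while spending a budget other than $B$.*

An algorithm *achieves ratio* $a$ if its output has value at least $a\cdot\mathrm{OPT}(B)$ with probability at least $1/2$.

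Subadditivity is no restriction when spending is counted in feasible sets. Given any monotone cost and budget, discard the infeasible single elements. The least number of feasible sets that cover $X$ is then a subadditive cost, and at budget 1 it has the same feasible sets.

**Independent Rounding.** For $y\ge0$, let $R(y)$ contain each $v$ independently with probability $1-e^{-y_v}$. Then $R(y+y')$ is distributed as the union of independent copies of $R(y)$ and $R(y')$. Let $P_B$ be the convex hull of $\{\mathbf 1_X\mid c(X)\le B\}$.

**Definition 3** (Rounding Threshold)**.**

$$\lambda_c(B,B')=\max\big\{\lambda\in[0,1]\ \big|\ \Pr[c(R(\lambda x))\le B']\ge\tfrac12\ \text{ for all }x\in P_B\big\}.$$

The threshold does not involve $f$. It is at least $(\ln2)/n$, because $R(\lambda x)$ is empty with probability at least $e^{-\lambda n}$.

**Routing.** The elements are sites in a metric space with a depot, and several sites may share a position. The routing cost of $X$ is the length of a shortest closed walk from the depot through $X$, plus $\sum_{v\in X}c_v$ for given node costs $c_v\ge0$. This cost is monotone and subadditive.

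## 3 The Independent Rounding Algorithm

Algorithm 1 adapts the continuous greedy algorithm [Calinescu *et al.*, 2011]. It accesses the cost in two ways:

- through a function $\hat c$ with $c\le\hat c\le\psi c$;
- through a *$\rho$-approximate linear oracle*, which for $w\ge0$ returns a set $M$ with $c(M)\le B$ and $w(M)\ge\rho\max\{w(X)\mid c(X)\le B\}$.

When only queries to $f$ are counted, we can take $\psi=\rho=1$. The algorithm needs neither $\gamma$ nor the threshold.

**Algorithm 1** Independent Rounding Algorithm

**Input:** the objective $f$, the function $\hat c$, a linear oracle, and budgets $B,B'$
**Output:** a set $X$ with $c(X)\le\psi(B+B')$
**Process:**

1. Let $N=100n$, $s=\lceil50n^2\ln(400n^3)\rceil$ and $U=\{v\mid\hat c(v)\le\psi B\}$.
2. Record $\emptyset$ and every element of $U$ as candidates. Let $m$ be their largest value.
3. For each $\Lambda\in\{2^im\mid0\le i\le\log_2n\}$, let $h=\min\{f,\Lambda\}$ and $y=0$, and repeat for $j=0,\dots,N$:
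   - Draw independent copies $R_1,\dots,R_s$ of $R(y)$. Accept $R_i$ if $\hat c(R_i)\le\psi B'$.
   - Record $R_i\cup v$ as a candidate for every accepted $R_i$ and every $v\in U$.
   - Let $w_v=\frac1s\sum_ih(v\mid R_i)$ for all $v\in V$, and let $M$ be the oracle's answer for $w$.
   - Let $y=y+\mathbf 1_M/N$.
4. Return the candidate with the largest $f$ value.

**Theorem 1.** *For the problem in Definition 2, Algorithm 1 makes $\tilde O(n^4)$ queries and returns a set $X$ with $c(X)\le\psi(B+B')$. With probability at least $1-1/n$,*

$$f(X)\ge\tfrac18\,\rho\,\gamma\,\lambda_c(B,B')\cdot\mathrm{OPT}(B).$$

*Proof.* The cost bound follows from subadditivity, and the query count is immediate. Let $\lambda=\lambda_c(B,B')$, let $O$ attain $\mathrm{OPT}(B)$, and put $\tau=\rho\gamma\lambda f(O)/4$. Since $O\subseteq U$, Eq. (1) gives $\gamma f(O)\le nm$. If $\tau\le m$, a candidate from line 2 suffices. Otherwise line 3 tries some $\Lambda$ with $\tau/2<\Lambda\le\tau$. We show that this run records a candidate of value at least $\Lambda$.

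Let $H(y)=\mathbb E[h(R(y))]$ and $g_v=\mathbb E[h(v\mid R(y))]$. At the start of an iteration $j\le\lambda N$ we have $y\in\lambda P_B$, so each sample is accepted with probability at least $1/2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, all these iterations satisfy two conditions:

- at least $0.4s$ samples are accepted;
- $|w_v-g_v|\le\Lambda/(10n)$ for all $v$.

Assume this, and suppose that every candidate has value below $\Lambda$. For an accepted $R_i$ and $v\in O$, we then have $h(v\mid R_i)=f(v\mid R_i)$. By Eq. (1) and $\Lambda\le f(O)/4$,

$$\sum\nolimits_{v\in O}h(v\mid R_i)\ge\gamma\,(f(O)-\Lambda)\ge\tfrac34\gamma f(O).$$

Hence $w(M)\ge\rho\,w(O)\ge0.3\rho\gamma f(O)\ge1.2\Lambda/\lambda$, and so $g(M)\ge1.1\Lambda/\lambda$.

For each $v\in M$, the set $R(\mathbf 1_M/N)$ equals $\{v\}$ with probability $(e^{1/N}-1)e^{-|M|/N}\ge0.99/N$. These events are disjoint and $h$ is monotone. Therefore

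$$H(y+\mathbf 1_M/N)-H(y)\ge\frac{0.99}{N}\,g(M)>\frac{\Lambda}{\lambda N}.$$

There are more than $\lambda N$ such iterations, so $H$ comes to exceed $\Lambda$. This contradicts $h\le\Lambda$. □

The curvature analyses of Zhang and Vorobeychik [2016] and Qian *et al.* [2017] rest on a bound $\sum_{v\in X}c(v)\le\chi B$ for all feasible $X$. Such a bound gives $\mathbb E[c(R(x))]\le\chi B$ on $P_B$, and hence $\lambda_c(B,2\chi B)=1$ by Markov's inequality. Their budget reduction is thus a first-moment estimate of the budget at which the threshold reaches 1. The next section shows that the threshold itself is the right quantity.

## 4 The Lower Bound for Every Cost

Throughout this section, let

$$L=1+\ln n,\quad J=\lceil2L\ln(8n)\rceil,\quad k=8\lceil\log_{3/2}(32nJ)\rceil,\quad Q=Jk=O(\log^3n).$$

The proof has two parts. Lemmas 1 and 2 show that if independent rounding is expensive, then all cheap sets lie in a small number of *containers*, each of which misses much of a random feasible set. Lemma 3 turns any family of containers into weakly submodular objectives.

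Containers were introduced by Balogh *et al.* [2015] and Saxton and Thomason [2015]. Their construction from conditional probabilities in Lemma 1 follows the hard-core approach of Campos and Samotij [2024]. We also need the covering property (ii), and we prove both properties in full.

**Lemma 1.** *Let $\mathcal G$ be a nonempty family of sets that is closed under taking subsets, and let $y\in[0,1]^V$. There is a family $\mathcal C$ with $|\mathcal C|\le(n+1)^{2|y|}$ such that:*

*(i) every member of $\mathcal G$ is contained in a member of $\mathcal C$;*

*(ii) for each $C\in\mathcal C$, with probability at least $1-\frac1{4J}$, the set $R(y)\cap C$ is covered by $k$ members of $\mathcal G$.*

*Proof.* Write $R=R(y)$, $p_v=1-e^{-y_v}$ and $Z(T)=\Pr[T\cup R\in\mathcal G]$. For $T\in\mathcal G$, we have $Z(T)\ge\Pr[R=\emptyset]=e^{-|y|}$. Define

$$C(T)=\{v\in V\mid Z(T\cup v)\ge Z(T)/2\},\qquad\mathcal C=\{C(T)\mid T\in\mathcal G,\ |T|\le2|y|\}.$$

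The bound on $|\mathcal C|$ follows by counting the sets $T$.

**[Property (i)]** Given $X\in\mathcal G$, start from $T=\emptyset$. While $X\setminus C(T)$ is nonempty, add one of its elements to $T$. Each step at least halves $Z(T)$, and $T\subseteq X$ stays in $\mathcal G$. Thus $e^{-|y|}\le Z(T)\le2^{-|T|}$, which gives $|T|\le2|y|$. At the end, $X\subseteq C(T)\in\mathcal C$.

**[Property (ii)]** Fix $C=C(T)$. Let $I_1,\dots,I_k$ be independent, each distributed as $R$ conditioned on $T\cup R\in\mathcal G$. Each $I_j$ belongs to $\mathcal G$. For $v\in C$,

$$\Pr[v\in I_j]=p_v\,Z(T\cup v)/Z(T)\ge p_v/2.\tag{2}$$

Order $V$ arbitrarily. Let $p_{v,j}$ be the conditional probability of $v\in I_j$, given which earlier elements belong to $I_j$. Given those earlier choices, let $a_1$ and $a_0$ be the probabilities of $T\cup R\in\mathcal G$ when $v\in R$ and when $v\notin R$. Since $\mathcal G$ is closed under subsets, $a_1\le a_0$. Therefore

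$$p_{v,j}=\frac{p_va_1}{p_va_1+(1-p_v)a_0}\le p_v.$$

For $v\in C$, the mean of $p_{v,j}$ is at least $p_v/2$ by Eq. (2). It follows that $\Pr[p_{v,j}\ge p_v/4]\ge1/3$, and these events are independent across $j$.

Split the $k$ indices into eight equal groups. With probability at least $1-8n(2/3)^{k/8}\ge1-\frac1{4J}$, for every $v\in C$, each group contains an index with $p_{v,j}\ge p_v/4$. In that event, for all $v\in C$,

$$\sigma_v:=1-\prod\nolimits_j(1-p_{v,j})\ge1-e^{-2p_v}\ge1-e^{-y_v}=p_v,\tag{3}$$

where we used $2(1-e^{-z})\ge z$ on $[0,1]$.

We now generate the $I_j$ and an unconditioned copy of $R$ together, one element at a time. Given the past, $\sigma_v$ is the probability that $v\in\bigcup_jI_j$. Draw a fresh uniform $u_v\in[0,1]$. Put $v$ into $R$ if $u_v\le p_v$, and into $\bigcup_jI_j$ if $u_v\le\sigma_v$. Then draw its membership in the individual $I_j$ from the corresponding conditional distribution. All sets have the correct distributions, and Eq. (3) implies $R\cap C\subseteq\bigcup_jI_j$. □

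**Lemma 2.** *Let $c$ be monotone and subadditive, and let $\lambda_c(B,B')<\lambda\le1$. There are an integer $r\ge1$, a distribution $\mathcal D$ on $r$-element sets of cost at most $B$, and a family $\mathcal C$ with $|\mathcal C|\le(n+1)^{2\lambda r}$, such that:*

*(i) every set of cost at most $B'/Q$ is contained in a member of $\mathcal C$;*

*(ii) $\mathbb E_{O\sim\mathcal D}|O\setminus C|\ge r/2$ for every $C\in\mathcal C$.*

*Proof.* Let $\mathcal G=\{X\mid c(X)\le B'/Q\}$. By Definition 3, some $x\in P_B$ has $\Pr[c(R(\lambda x))\le B']<1/2$. Suppose that the lemma is false. We will split $x$ into $J$ parts that are cheap to round and a negligible remainder.

Write $x=\mathbb E[\mathbf 1_{O_0}]$ for a random set $O_0$ of cost at most $B$. We construct random sets $O_0\supseteq O_1\supseteq\dots\supseteq O_J$, and put $\phi_i=\mathbb E|O_i|$. If $\phi_i=0$, let $O_{i+1}=O_i$.

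Otherwise let $\pi_r=\Pr[|O_i|\ge r]$, and choose $r\in\{1,\dots,n\}$ to maximize $r\pi_r$. Then

$$\phi_i=\sum\nolimits_{l=1}^n\pi_l\le r\pi_r\sum\nolimits_{l=1}^n1/l\le L\,r\pi_r.$$

Let $A$ consist of the first $r$ elements of $O_i$ if $|O_i|\ge r$, and let $A=\emptyset$ otherwise. Let $\mathcal D$ be the distribution of $A$ given $A\ne\emptyset$, and let $z$ be its mean indicator vector, so that $|z|=r$.

Apply Lemma 1 to $\mathcal G$ and $y=\lambda z$. The resulting family has the required size and satisfies (i). It must therefore violate (ii), so one of its members $C$ has $z(C)>r/2$. Put $O_{i+1}=O_i\setminus(A\cap C)$. Then

$$\phi_{i+1}\le\phi_i-\pi_r\,r/2\le\big(1-\tfrac1{2L}\big)\phi_i.$$

The removed vector $d_i=\mathbb E[\mathbf 1_{O_i\setminus O_{i+1}}]$ is supported on $C$ and is at most $z$. Hence $R(\lambda d_i)$ can be coupled to lie inside $R(\lambda z)\cap C$. By Lemma 1(ii) and subadditivity,

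$$\Pr\big[c(R(\lambda d_i))\le B'/J\big]\ge1-\tfrac1{4J}.$$

This inequality also holds when $\phi_i=0$, since then $d_i=0$.

After $J$ steps, $\phi_J\le ne^{-J/(2L)}\le1/8$. So $R(\lambda\,\mathbb E[\mathbf 1_{O_J}])$ is empty with probability at least $7/8$. Since $x=\sum_{i<J}d_i+\mathbb E[\mathbf 1_{O_J}]$, the set $R(\lambda x)$ is distributed as the union of these $J+1$ random sets. Its cost is at most $B'$ with probability at least $1-\frac14-\frac18>\frac12$, a contradiction. □

We next construct the objectives. Fix a nonempty family $\mathcal C$ and let $\mu$ be uniform on it. For $\gamma\in(0,1)$, put $\beta=(1-\gamma)/\gamma$. For a distribution $\nu$ on $\mathcal C$, define

$$a_\nu(v)=\Pr_{C\sim\nu}[v\notin C],\qquad\Phi_X(\nu)=\sum\nolimits_{v\in X}a_\nu(v)+\tfrac1\beta\,\mathrm{KL}(\nu\,\|\,\mu).$$

For a closed convex set $K$ of distributions with $\mu\in K$, let

$$f_K(X)=\min\nolimits_{\nu\in K}\Phi_X(\nu).$$

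This is a smoothed distance from $X$ to the nearest container. The freedom to choose $K$ will let us hide a valuable set.

**Lemma 3.** *The function $f_K$ is monotone and $\gamma$-weakly submodular, and $f_K(\emptyset)=0$.*

*Proof.* Monotonicity is immediate, and $f_K(\emptyset)=0$ because $\mu\in K$. Fix $X$ and let $\nu^*$ minimize $\Phi_X$ over $K$. Evaluating $\Phi_Y$ at $\nu^*$ gives, for $Y\supseteq X$,

$$f_K(Y)-f_K(X)\le\sum\nolimits_{v\in Y\setminus X}a_{\nu^*}(v).\tag{4}$$

The distribution $\nu^*$ has full support. Otherwise a small move towards $\mu$ would decrease $\Phi_X$, since $z\ln z$ has slope $-\infty$ at 0. Direct expansion gives

$$\Phi_X(\nu)=\Phi_X(\nu^*)+\langle\nabla\Phi_X(\nu^*),\nu-\nu^*\rangle+\tfrac1\beta\,\mathrm{KL}(\nu\,\|\,\nu^*).$$

For $\nu\in K$, the inner product is nonnegative by the optimality of $\nu^*$. Hence, for $v\notin X$,

$$f_K(v\mid X)\ge\min_\nu\Big\{a_\nu(v)+\tfrac1\beta\mathrm{KL}(\nu\,\|\,\nu^*)\Big\}=-\tfrac1\beta\ln\big(1-(1-e^{-\beta})\,a_{\nu^*}(v)\big).$$

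Here the minimum ranges over all distributions, and the equality is the Gibbs variational formula. The right-hand side is at least

$$\frac{1-e^{-\beta}}{\beta}\,a_{\nu^*}(v)\ge\frac{a_{\nu^*}(v)}{1+\beta}=\gamma\,a_{\nu^*}(v).$$

Together with Eq. (4), this proves Eq. (1). □

The final step uses the familiar device of making a prescribed family of sets nearly worthless except for a hidden part, as in [Balcan and Harvey, 2011].

**Theorem 2.** *Let $c$ be any monotone subadditive cost with $\lambda_c(B,B')<1$, and let $\gamma\in(0,1)$. Consider any randomized algorithm that makes at most $q$ value queries and always returns a set $X$ with $c(X)\le B'/Q$. Put $t=\lceil\log_{3/2}((q+2)(n+1))\rceil$. There is a $\gamma$-weakly submodular objective $f$ with $\mathrm{OPT}(tB)>0$ such that, with probability at least $1-1/n$,*

$$f(X)\le\frac{16\ln(n+1)}{1-\gamma}\;\gamma\,\lambda_c(B,B')\cdot\mathrm{OPT}(tB).$$

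*Proof.* Apply Lemma 2 with $\lambda=\min\{1,2\lambda_c(B,B')\}$ to obtain $r$, $\mathcal D$ and $\mathcal C$. Let $f_0$ be the function $f_K$ in which $K$ contains all distributions on $\mathcal C$. Let $\nu_X$ be the minimizer that defines $f_0(X)$, so that $\nu_\emptyset=\mu$.

A set $X$ of cost at most $B'/Q$ lies in some container. The point mass on that container shows that

$$f_0(X)\le\frac{\ln|\mathcal C|}{\beta}\le\frac{2\gamma\lambda r\ln(n+1)}{1-\gamma}.\tag{5}$$

Let $O$ be the union of $t$ independent samples from $\mathcal D$. Then $c(O)\le tB$. Define the closed convex set

$$K_O=\Big\{\nu\ \Big|\ \sum\nolimits_{v\in O}a_\nu(v)\ge r/4\Big\}.$$

Call $O$ *valid* if $\mu\in K_O$, and in that case put $f_O=f_{K_O}$. By Lemma 3, $f_O$ is $\gamma$-weakly submodular. By the definition of $K_O$,

$$f_O(O)\ge r/4.\tag{6}$$

Moreover, $f_O(X)=f_0(X)$ whenever $\nu_X\in K_O$.

Fix any distribution $\nu$. For a single sample $O'\sim\mathcal D$, the sum $\sum_{v\in O'}a_\nu(v)$ lies in $[0,r]$. Its mean is at least $r/2$ by Lemma 2(ii), so it is at least $r/4$ with probability at least $1/3$. Thus

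$$\Pr\nolimits_O[\nu\notin K_O]\le(2/3)^t.\tag{7}$$

Run the algorithm on $f_0$, independently of $O$. Consider the empty set, the queried sets and the output. By Eq. (7), the minimizers of all these sets lie in $K_O$, except with probability at most $(q+2)(2/3)^t\le\frac1{n+1}$. When they do, $O$ is valid. With the same random bits, the algorithm then receives the same answers from $f_O$ and returns the same set $X$, and $f_O(X)=f_0(X)$.

The set $O$ is valid with probability at least $\frac n{n+1}$. Conditioned on validity, the exceptional probability is therefore at most $1/n$. Hence some fixed valid $O$ has exceptional probability at most $1/n$ over the algorithm's random bits. For $f=f_O$, Eqs. (5) and (6) and $\lambda\le2\lambda_c(B,B')$ give the claim. □

For quasi-polynomial $q$, both $t$ and $Q$ are polylogarithmic. The theorem therefore covers the generalized greedy algorithm, and POMC with any quasi-polynomial number of iterations. In the remaining case $\lambda_c(B,B')=1$, Theorem 1 already gives the ratio $\gamma/8$.

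## 5 Routing Constraints

Theorems 1 and 2 reduce the approximability of a cost to estimating the cost of a random set. We now carry this out for routing.

**Lemma 4.** *There is an absolute constant $\kappa$ such that, for all $b\ge1$:*

*(i) every routing cost has $\lambda_c(B,\kappa bB)\ge\min\{1,b^2/n\}$;*

*(ii) every routing cost in the Euclidean plane has $\lambda_c(B,\kappa bB)\ge\min\{1,b^3/n\}$;*

*(iii) some routing cost on a star has $\lambda_c(B,bB)\le\kappa b^2/n$;*

*(iv) some routing cost in the plane has $\lambda_c(B,bB)\le\kappa b^3/n$.*

*Proof.* **[Lower bounds]** Start with $Z=\emptyset$. While some set of cost at most $B$ has more than $n/b$ elements outside $Z$, add that set to $Z$. This happens fewer than $b$ times, so $c(Z)\le bB$. Afterwards, every $x\in P_B$ satisfies

$$\mathbb E|R(\lambda x)\setminus Z|\le\lambda n/b.$$

For (i), take $\lambda=\min\{1,b^2/n\}$. With probability at least $1/2$, at most $2b$ sampled sites lie outside $Z$. Each costs at most $B$, so the total cost is at most $3bB$.

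For (ii), take $\lambda=\min\{1,b^3/n\}$. With probability at least $3/4$, at most $4b^2$ sampled sites lie outside $Z$. They lie in a square of side $B$ centered at the depot. Any $l$ points in a unit square have a tour of length $O(\sqrt l)$ [Few, 1955], so these sites can be visited in length $O(bB)$. The sampled node costs have mean at most $B$, and hence total at most $4B$ with probability at least $3/4$.

**[Upper bounds]** Both examples have zero node costs. Sites are placed in equal clusters, and leftover sites are placed at the depot. If a cluster would be empty, or the rate $\lambda$ chosen below exceeds 1, the claim is trivial for large enough $\kappa$.

For (iii), put $m=\lceil2b\rceil$ clusters of $\lfloor n/m\rfloor$ sites at the leaves of a star whose edges have length $B/2$. Let $x$ be the average of the $m$ cluster indicators, and let $\lambda=2m/\lfloor n/m\rfloor$. The set $R(\lambda x)$ misses each cluster with probability $e^{-2}$. By Markov's inequality, with probability above $1/2$ it meets more than $m/2$ clusters, and then it costs more than $bB$.

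For (iv), let $m=\lceil8b\rceil$ and put the depot at the origin. Put a cluster of $\lfloor n/m^2\rfloor$ sites at each point $\frac B{4m}(i,j)$ with $1\le i,j\le m$. Each row of the grid costs at most $B$. Let $x$ be the average of the $m$ row indicators, and let $\lambda=2m/\lfloor n/m^2\rfloor$. As before, with probability above $1/2$ more than $m^2/2$ clusters are met. The cost then exceeds $\frac{m^2}2\cdot\frac B{4m}\ge bB$. □

**Corollary 1.** *Fix $\gamma\in(0,1)$ and let $b\ge1$. For routing costs, consider algorithms that spend at most $b$ times the budget of the optimum they compete with. The best worst-case ratio is*

$$\tilde\Theta(\min\{1,b^2/n\})\ \text{ in general metrics},\qquad\tilde\Theta(\min\{1,b^3/n\})\ \text{ in the plane}.$$

*These ratios are achieved in polynomial time, and quasi-polynomially many queries improve them by at most polylogarithmic factors.*

*Proof.* Node costs can be absorbed into the metric by adding $(c_u+c_v)/2$ to the distance between distinct points $u$ and $v$. The linear problem is then orienteering, which has a constant-factor approximation [Chekuri *et al.*, 2012]. Also, $\psi=3/2$ is available [Christofides, 1976].

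For $b$ above a suitable constant, apply Theorem 1 with $B'=(b/\psi-1)B$, together with Lemma 4(i) or (ii). For smaller $b$, the best feasible single element has ratio $\gamma/n$ by Eq. (1).

For the converse, apply Theorem 2 with $B'=QtbB$ to the instances of Lemma 4(iii) and (iv), with $Qtb$ in place of $b$. The optimum has budget $tB$, and the algorithm may spend $btB$. If the threshold equals 1, the claimed bound is trivial. □

The star also shows that the factor $t$ in Theorem 2 cannot be removed. At budget $B$ only one cluster is affordable, so enumeration finds the optimum even though the threshold is tiny.

## 6 Ratios Close to One

Theorem 2 weakens as $\gamma$ approaches 1, and this is unavoidable. The next lemma turns a weakly submodular function into an exactly submodular one. It plays a role similar to the additive correction of Chierichetti *et al.* [2020].

**Lemma 5.** *Let $f$ be $\gamma$-weakly submodular, let $\Lambda\ge0$, and put $h=\min\{f,\Lambda\}$. Then*

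$$g(X)=\Lambda-\gamma^{|X|}\big(\Lambda-h(X)\big)$$

*is monotone and submodular, and $h(X)\le g(X)\le h(X)+(1-\gamma)|X|\Lambda$.*

*Proof.* Monotonicity is clear. The bounds follow from $g(X)-h(X)=(1-\gamma^{|X|})(\Lambda-h(X))$.

For distinct $u,v\notin X$, let $a=h(u\mid X)+h(v\mid X)$ and $e=h(X\cup u\cup v)-h(X)$. Then $\gamma e\le a$. Indeed, if $f(X\cup u)$ or $f(X\cup v)$ reaches $\Lambda$, then $e$ equals one of the two terms of $a$. Otherwise Eq. (1) applies. Consequently,

$$g(u\mid X)-g(u\mid X\cup v)=\gamma^{|X|}\Big((1-\gamma)^2\big(\Lambda-h(X)\big)+\gamma\,(a-\gamma e)\Big)\ge0,$$

which is the local characterization of submodularity. □

**Theorem 3.** *Let $c$ be any monotone cost. Suppose that an algorithm respects the budget $B$ and has expected ratio $\rho$ for all monotone submodular objectives. For any known $\gamma\in(0,1)$, using $O(\log(n/\gamma))$ calls to it, one can respect the same budget and obtain, for every $\gamma$-weakly submodular objective, the expected ratio*

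$$\frac{\gamma\rho}{32}\,\min\Big\{1,\frac{\rho}{(1-\gamma)n}\Big\}.$$

*Proof.* Let $l=\min\{n,\lfloor\rho/(2-2\gamma)\rfloor\}$. If $l=0$, the best feasible single element has ratio $\gamma/n$, which suffices.

Otherwise let $U$ consist of $l$ independent uniform draws from $V$, and let $O$ be optimal. If $Y$ is the part of $O$ drawn so far, Eq. (1) shows that the next draw increases $f(Y)$ by at least $\frac\gamma n(f(O)-f(Y))$ in expectation. Hence the best value $W$ of a feasible subset of $U$ satisfies

$$\mathbb E[W]\ge\big(1-(1-\gamma/n)^l\big)f(O)\ge\frac{\gamma l}{2n}f(O).$$

The best value of a feasible single element of $U$ determines $W$ within a factor $n/\gamma$. If $W>0$, one of $O(\log(n/\gamma))$ guesses $\Lambda$ therefore lies in $(W/2,W]$. For each guess, run the given algorithm on $X\mapsto g(X\cap U)$, with $g$ from Lemma 5, and keep the output with the largest $f$ value.

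For the correct guess, the submodular instance has optimum at least $\Lambda$. Its output $X$ thus satisfies, given $U$,

$$\mathbb E[f(X)]\ge\rho\Lambda-(1-\gamma)l\Lambda\ge\rho\Lambda/2\ge\rho W/4.$$

The claim follows from $l\ge\min\{n,\rho/(4-4\gamma)\}$. □

**Corollary 2.** *Let $\gamma\in[1/2,1)$ be known, possibly depending on $n$. Consider routing costs with polynomially bounded integer lengths and node costs, and algorithms that respect the budget and make $n^{O(\log n)}$ queries. The best worst-case expected ratio is*

$$\tilde\Theta\Big(\min\Big\{1,\frac1{(1-\gamma)n}\Big\}\Big).$$

*Proof.* For monotone submodular objectives and integer data, the recursive greedy algorithm has ratio $\Omega(1/\log n)$ and runs in time $(nB)^{O(\log n)}$ [Chekuri and Pál, 2005]. Theorem 3 then gives the lower bound on the ratio.

For the upper bound, apply Theorem 2 with $B=2$ and $B'=QtB$ to the star of Lemma 4(iii) with $b=Qt$. Both budgets then equal $tB$, and the threshold is $\tilde O(1/n)$. The exceptional event adds at most $1/n$ to the expected ratio. □

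Thus, under routing constraints, a polylogarithmic approximation is possible in this model exactly when $1-\gamma=\tilde O(1/n)$. For any fixed $\gamma<1$, returning the best feasible single element is optimal in the worst case up to polylogarithmic factors.

## 7 Conclusion

For every monotone subadditive cost and every fixed $\gamma<1$, the rounding threshold determines how well $\gamma$-weakly submodular objectives can be maximized with value queries, up to polylogarithmic factors in the value and in the budgets. For routing, this gives the worst-case trade-off between value and spending, and it locates the transition to submodular behavior.

The lower bounds concern the full class in Definition 1. They do not assert hardness for regression objectives in particular, or for objectives with a large $\alpha_f$. It remains open to find a comparable characterization for each cost when no slack in the budgets is allowed.
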